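# Truthful Public Decisions with Exchangeable Allocations: A Dichotomy and the Shapley Value

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner chooses a public decision, such as the site of a facility, and the agents then trade houses according to their true preferences. Zhang (2016) observed that this exchange can make a truthful mechanism manipulable. We determine which exchange procedures leave any truthful mechanism that uses the reports.

Suppose there are finitely many decisions, values for them are unrestricted, and trading preferences may vary freely with the decision. If mutually profitable bilateral trades connect the agents, then a nonconstant ex post truthful mechanism exists, with lotteries and payments allowed, **if and only if the procedure divides the gains from trade by a weighted Shapley value**. Top trading cycles leave only constant mechanisms, as do competitive prices with three or more agents. Without payments, so does every procedure in which each agent can sometimes gain. In housing markets with side payments, nonnegative stand-alone values and trading cycles of length at most $k$, the best deterministic welfare approximation over all procedures is exactly $k$. We also treat planners who can relocate agents, and facility location on a segment.

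## 1 Introduction

A truthful mechanism is normally analyzed as though its outcome were final. Zhang [19] dropped this assumption. In his facility location game each agent likes or dislikes the facility, and houses are traded by the top trading cycle (TTC) algorithm [18] once it is built. A planner who can relocate the agents (*central exchanges*) attains the optimal welfare truthfully. When the agents trade by themselves (*individual exchanges*), the optimal rule is manipulable, and the truthful mechanism that Zhang offers ignores the reports.

Zhang noted that the design depends on the exchange procedure, and asked about settings beyond his game. The underlying question is this: *after which exchange procedures can a public decision depend on the agents' preferences at all?*

**A two-house example.** A park is built or not, and all utilities are zero if it is not. If it is built, agent $i$ values her own house at $b_i$. Initially neither agent wants to swap. Change their types one at a time.

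1. Agent 1 becomes willing to swap, with gain $\alpha$. She has no partner, so the park is still worth $b_1$ to her.
2. Agent 2 becomes willing to swap, with gain $\beta$, and her own house drops to $b_2-\beta$. The park is still worth $b_2$ to her.
3. The park is now worth $b_1+\alpha$ to agent 1. She becomes unwilling to swap, and her own house rises to $b_1+\alpha$.
4. Agent 2, left without a partner, becomes unwilling to swap.

No step changes the value of the park to the agent whose type changes. Apart from ties, a truthful mechanism must therefore treat $(b_1,b_2)$ like $(b_1+\alpha,b_2-\beta)$. Under barter, $\alpha$ and $\beta$ vary independently, and such loops link all profiles. If side payments always equalize the two gains, the loops preserve $b_1+b_2$, and a mechanism can use that sum.

**Cooperative games.** Our agents manipulate alone, and no coalition forms at the reporting stage. Even so, a cooperative solution concept decides the question. With many agents, the loops must preserve a weighted sum of values, and this is the balanced contributions property of the Shapley value.

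**Exchange procedures.** As in [19], a procedure acts on the true preferences and the chosen outcome, and does not see the reports. We do not require it to be strategyproof. It may, for instance, describe bargaining among neighbors who know one another.

### 1.1 Approach and results

Theorems 2–4 concern individual exchanges with finitely many decisions, unrestricted values, and trading preferences that vary freely across decisions. The procedure is arbitrary, except that nobody loses from it, an agent may abstain, and nobody gains alone.

- **The dichotomy (Theorem 2).** A nonconstant truthful mechanism, with lotteries and payments allowed, exists exactly when the procedure satisfies a weighted balance condition. If profitable bilateral trades connect the agents, this says that it pays a weighted Shapley value. TTC fails the condition. With at least three agents, so does every core-selecting housing market with side payments.
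- **All truthful mechanisms (Theorem 3).** Under a weighted Shapley procedure with bilateral gains of every size, the truthful mechanisms are exactly the regularized maximizers of the Hart–Mas-Colell potential. An agent's weight in the decision is the reciprocal of her bargaining weight.
- **No payments (Theorem 4).** A nonconstant truthful mechanism without payments exists exactly when some agent never gains from exchange.

Three further results treat specific markets.

- **Relocation (Theorem 1).** With finitely many decisions, unrestricted preferences and a barter procedure such as TTC, the decision can respond to reports exactly when the planner can place some agent in any house it chooses.
- **Facility location (Theorem 5).** On a segment with houses at both ends, give agents concave values for the site, together with an arbitrarily weak liking or dislike of living near it. Under TTC, the expected site is independent of the reports in every truthful mechanism.
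- **Welfare (Theorem 6).** With side payments, nonnegative stand-alone values and trading cycles of length at most $k$, the best deterministic ratio over all procedures and mechanisms is exactly $k$. With lotteries and $m$ decisions it is $\Theta(\min\{k,m\})$.

These domains are richer than the two-type domain of [19]. We claim no impossibility for that domain, or for Bayesian incentive compatibility.

### 1.2 Related Work

Approximate mechanism design without payments began with [16]. Work on aftermarkets has mainly studied the sale of private goods [1, 2, 6]. In truthful barter with bounded cycles [7], the designer runs the exchange itself.

Exchange makes values interdependent, so truthfulness here is ex post incentive compatibility. Jehiel, Meyer-ter-Vehn, Moldovanu and Zame [12] show that deterministic ex post implementable rules are constant for generic valuations with multidimensional signals. Related impossibilities without transfers appear in [4, 8]. A genericity theorem does not settle a particular procedure, and Theorem 2 shows that natural procedures fall on both sides.

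The closest work is by Jehiel, Meyer-ter-Vehn and Moldovanu [11]. They show that potentials give ex post implementation, and they extend Roberts' theorem [17] to certain classes of interdependent valuations. The sufficiency part of Theorem 2 is an instance of their principle. Our main contribution is necessity for arbitrary exchange procedures, including randomized mechanisms and the case of two decisions. We do not use Roberts' theorem.

The equivalence of balanced contributions, potentials and weighted Shapley values is due to Myerson [15] and Hart and Mas-Colell [10]; see also [13]. Four-step loops are the standard test for a potential [14]. The random partition formula in Section 4.6 is due to Casajus [3]. We include short proofs of the facts we use from these papers. Weighted Shapley values are also forced in cost sharing, by the different requirement that pure equilibria exist [5, 9].

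## 2 Mechanism Design with Exchangeable Allocations

There is a set $N=\{1,\dots,n\}$ of agents, with $n\ge2$, and a set $O$ of outcomes. Agent $i$ has a private type $t_i\in T_i$, and all profiles in $\prod_iT_i$ are possible. After outcome $o$ is chosen, the agents trade. The resulting expected utility of agent $i$ is her *valuation* $v_i(o;t)$, a bounded measurable function of $o$.

A mechanism assigns to each reported profile a lottery $M(t)$ on $O$ and expected payments $q_i(t)$. Write $\langle p,f\rangle$ for the expectation of $f$ under $p$. The mechanism is *truthful* if, for all $t$, $i$ and $t_i'$,

$$\langle M(t),v_i(\cdot\,;t)\rangle-q_i(t)\ \ge\ \langle M(t_i',t_{-i}),v_i(\cdot\,;t)\rangle-q_i(t_i',t_{-i}).\tag{1}$$

For deterministic mechanisms without payments, this is the definition for individual exchanges in [19]. Universally truthful mechanisms also satisfy it. A mechanism is *constant* if $M(t)$ is independent of $t$.

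If $t$ and $t'$ differ only in the type of agent $i$, adding two instances of (1) gives

$$\langle M(t')-M(t),\ v_i(\cdot\,;t')-v_i(\cdot\,;t)\rangle\ge0.\tag{2}$$

Call a bounded measurable function $\varphi$ on $O$ *admissible* if any real multiple of it can be added to any agent's utility without leaving her type space or affecting the trades. For $s\in\mathbb R^n$, let $t+s\varphi$ be the profile in which $s_i\varphi$ is added for each $i$. Thus

$$v_i(\cdot\,;t+s\varphi)=v_i(\cdot\,;t)+s_i\varphi.$$

We write $s\gg0$ if every $s_i$ is positive, and $e_i$ for the $i$th unit vector.

A *neutral move* changes one agent's type and preserves her own valuation at every outcome. It may change the valuations of others. Write $t\sim t'$ if finitely many neutral moves lead from $t$ to $t'$. This is an equivalence relation. For admissible $\varphi$, $t\sim t'$ implies $t+s\varphi\sim t'+s\varphi$.

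In the next two lemmas, $M$ is truthful, $\varphi$ is admissible, and $F(t)=\langle M(t),\varphi\rangle$.

**Lemma 1.** *If $t\sim t'$ and $s\gg0$, then $F(t'+s\varphi)\ge F(t)$.*

*Proof.* Let $t=t^0,\dots,t^L=t'$ be a sequence of neutral moves, where agent $i_\ell$ makes move $\ell$. Insert trivial moves so that every agent moves at least once. Choose $a_\ell>0$ with $\sum_{\ell:\,i_\ell=i}a_\ell=s_i$, and put $s^\ell=\sum_{r\le\ell}a_re_{i_r}$.

The profiles $t^{\ell-1}+s^{\ell-1}\varphi$ and $t^\ell+s^\ell\varphi$ differ only in the type of $i_\ell$. Her valuation changes by exactly $a_\ell\varphi$. By (2), $F$ does not decrease at this step. ∎

**Lemma 2.** *If $t^0\sim t^0+s\varphi$ for one profile $t^0$ and one $s\gg0$, then $F$ is constant on all profiles.*

*Proof.* By translation and transitivity, $t^0+Rs\varphi\sim t^0-(R+1)s\varphi$ for every positive integer $R$. Lemma 1 gives

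$$F(t^0-Rs\varphi)\ge F(t^0+Rs\varphi).$$

Take any profile $t$, and replace its types one at a time by those of $t^0+Rs\varphi$. At her step, the valuation of agent $i$ changes by $Rs_i\varphi+f_i$, where $f_i$ is bounded and independent of $R$. By (2), this step lowers $F$ by at most $2\|f_i\|_\infty/(Rs_i)$. Hence

$$F(t^0+Rs\varphi)\ge F(t)-O(1/R).$$

The same argument gives $F(t')\ge F(t^0-Rs\varphi)-O(1/R)$ for any $t'$. Letting $R\to\infty$ yields $F(t')\ge F(t)$ for all $t,t'$. ∎

## 3 Central Exchanges

### 3.1 Model

There is a finite set $Y$ of at least two decisions and a set $H$ of $n$ houses. A type is an arbitrary function $u_i:Y\times H\to\mathbb R$. The planner chooses a decision $y$ and an assignment $\pi$ from a fixed nonempty set $\Pi$ of bijections $N\to H$. Full central control corresponds to allowing every bijection, and individual exchanges to allowing just one.

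The agents then barter, starting from $\pi$. The final assignment may depend on $y$, $\pi$ and the differences $u_j(y,h)-u_j(y,h')$. We assume that barter is

- *voluntary*: an agent leaves her house only for one she strictly prefers; and
- *exhaustive*: at the end, no two agents strictly prefer each other's houses.

TTC has both properties if ties are broken by a fixed rule that puts an agent's current house first among equally good houses.

Call agent $i$ *movable* if for every house $h$ some $\pi\in\Pi$ has $\pi(i)=h$.

### 3.2 How Much Control Is Needed

**Theorem 1.** *Fix a voluntary and exhaustive barter procedure. If some agent is movable, there is a deterministic truthful mechanism without payments that can select every decision. Otherwise, in every truthful mechanism, even with lotteries and payments, the distribution of the decision is independent of the reports.*

*Proof.* If $i$ is movable, choose her favorite pair $(y,h)$ and an assignment giving her $h$, using only her report. She obtains her highest possible utility, and the other reports have no effect.

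Suppose nobody is movable. Fix $y$, and let $\varphi$ be the indicator that the decision is $y$. It is admissible. Write $[a,c]$ for the type that is zero at other decisions and has

$$u(y,h)=a+c\,\mathbf 1[h=h^*],$$

where $h^*$ is a house that a fixed agent $i$ cannot be assigned. Start from the all-zero profile $t^0$ and make the following moves.

1. Agent $i$ changes to $[0,1]$. The others are indifferent and do not trade, so her valuation remains zero.
2. The others change in turn to $[0,-1]$. Such an agent cannot end with $h^*$ at $y$, because she and $i$ would both want to swap. Her valuation remains zero.
3. Agent $i$ changes to $[\frac12,\frac12]$. Before and after, she ends with $h^*$ at $y$ for every $\pi$. Her valuation remains $\varphi$.
4. The others return to $[0,0]$. These moves are neutral as in step 2.
5. Agent $i$ changes to $[\frac12,0]$. There is no trade, and her valuation remains $\varphi/2$.

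Thus $t^0\sim t^0+\frac12e_i\varphi$ for every $i$. Translating and concatenating gives $t^0\sim t^0+(\frac12,\dots,\frac12)\varphi$. By Lemma 2, the probability of $y$ is constant. ∎

## 4 Individual Exchanges

The planner now chooses only the decision. The exchange may involve any goods, lotteries or side payments.

### 4.1 Model

Let $O=Y$ be finite, with $m=|Y|\ge2$. Agent $i$ has an arbitrary set $G_i$ of *trading preferences*, containing a *passive* preference $\bot$. Put $G=\prod_iG_i$. For $g\in G$ and $S\subseteq N$, obtain $g^S$ by making everyone outside $S$ passive. Abbreviate $g^{N\setminus\{i\}}$ to $g^{-i}$.

An *exchange procedure* is described by its gains, a function $\gamma:G\to\mathbb R_{\ge0}^n$. We require only that $\gamma_i(g)=0$ when $i$ is passive or when all the other agents are.

A type is any pair $t_i=(b_i,\tau_i)$ with $b_i\in\mathbb R^Y$ and $\tau_i:Y\to G_i$. Here $b_i(y)$ is the *stand-alone value* of decision $y$, and $\tau_i(y)$ is the trading preference under that decision. The valuation is

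$$v_i(y;t)=b_i(y)+\gamma_i(\tau(y)).$$

Every $\varphi\in\mathbb R^Y$ is admissible. A profile is *passive* if every $\tau_i$ is identically $\bot$.

In a housing market where $i$ owns $h_i$, we have $b_i(y)=u_i(y,h_i)$. A trading preference is then a vector $g_i$ listing the gain from moving to each house, with $g_i(h_i)=0$.

Join $i$ and $j$ by an edge if both gain strictly at some $g$ where everyone else is passive. The procedure is *connected* if this graph is connected.

Each $g$ defines a cooperative game

$$w_g(S)=\sum_{i\in S}\gamma_i(g^S),$$

the gain that $S$ realizes on its own. Its dividends $\delta_T$ are defined by $w_g(S)=\sum_{\emptyset\ne T\subseteq S}\delta_T$. For $\omega\gg0$, write $\omega(T)=\sum_{i\in T}\omega_i$. We call $\gamma$ an *$\omega$-Shapley procedure* if, for every $g$ and $i$,

$$\gamma_i(g)=\sum_{T\ni i}\frac{\omega_i}{\omega(T)}\,\delta_T.$$

Equal weights give the ordinary Shapley value.

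### 4.2 The Dichotomy

For $i\ne j$, let $c_{ij}(g)=\gamma_i(g)-\gamma_i(g^{-j})$. This is what $i$ gains from the participation of $j$.

**Theorem 2.** *For every exchange procedure of Section 4.1, the following are equivalent.*

*(i) Some truthful mechanism, possibly using lotteries and payments, is nonconstant.*

*(ii) There is a nonzero $\lambda\in\mathbb R^n_{\ge0}$ such that*

$$\lambda_i\,c_{ij}(g)=\lambda_j\,c_{ji}(g)\qquad\text{for all }g\text{ and }i\ne j.\tag{3}$$

*When they hold, some deterministic truthful mechanism with payments can select every decision. If the procedure is connected, they are also equivalent to:*

*(iii) The procedure is $\omega$-Shapley for some $\omega\gg0$.*

Let $K$ be the additive subgroup of $\mathbb R^n$ generated by all the vectors $c_{ij}(g)e_i-c_{ji}(g)e_j$. Condition (3) says that $\lambda$ is orthogonal to $K$.

**Lemma 3.** *For every passive profile $t$, decision $y$ and $\kappa\in K$, we have $t\sim t+\kappa\mathbf 1_y$.*

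*Proof.* Any change of $\tau_i(y)$ becomes a neutral move if $b_i(y)$ is adjusted to keep $v_i(y)$ fixed. Call this a *compensated change*. Fix $g,i,j$. An agent *enters* by a compensated change to her coordinate of $g$, and *leaves* by a compensated change to $\bot$.

First let the agents outside $\{i,j\}$ enter in some order. Then let $i$ enter, $j$ enter, $i$ leave and $j$ leave. The net changes in $b_i(y)$ and $b_j(y)$ are

$$-\gamma_i(g^{-j})+\gamma_i(g)=c_{ij}(g),\qquad -\gamma_j(g)+\gamma_j(g^{-i})=-c_{ji}(g).$$

Finally, let the others leave in reverse order, which undoes their adjustments. This proves the claim for each generator. The resulting profile is passive, so loops can be concatenated and reversed. ∎

**Lemma 4** (cf. [10, 15]). *If $\lambda$ satisfies (3), there is a function $\Phi:G\to\mathbb R$, zero when everyone is passive, such that*

$$\Phi(g)-\Phi(g^{-i})=\lambda_i\gamma_i(g)\qquad\text{for all }g,i.\tag{4}$$

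*For $\lambda\gg0$ and $\omega_i=1/\lambda_i$, condition (3) holds if and only if $\gamma$ is $\omega$-Shapley. In that case $\Phi(g)=\sum_{T\ne\emptyset}\delta_T/\omega(T)$.*

*Proof.* Order the agents, let $P_i$ consist of $i$ and her predecessors, and set $\Phi(g)=\sum_i\lambda_i\gamma_i(g^{P_i})$. Suppose $i$ immediately precedes $j$. Transposing them changes the sum by

$$\lambda_ic_{ij}(g^{P_j})-\lambda_jc_{ji}(g^{P_j})=0.$$

So $\Phi$ is independent of the order. Placing $i$ last gives (4).

Now let $\lambda\gg0$ satisfy (3), and write $\Phi(g^S)=\sum_{\emptyset\ne T\subseteq S}a_T$. By (4),

$$\gamma_i(g^S)=\omega_i\sum_{T:\ i\in T\subseteq S}a_T.$$

Summing over $i\in S$ gives $\delta_T=\omega(T)a_T$. Hence $\gamma$ is $\omega$-Shapley, and $\Phi$ has the stated form.

Conversely, let $\gamma$ be $\omega$-Shapley. Since $w_{g^{-j}}(S)=w_g(S\setminus\{j\})$, making $j$ passive deletes exactly the dividends of the sets containing $j$. Therefore $c_{ij}(g)/\omega_i=\sum_{T\supseteq\{i,j\}}\delta_T/\omega(T)$, which is symmetric in $i$ and $j$. ∎

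Given $\lambda$ as in (ii), define the *score*

$$\sigma_t(y)=\sum_j\lambda_jb_j(y)+\Phi(\tau(y)).$$

For $\lambda\gg0$, this is the weighted Hart–Mas-Colell potential of the game that includes stand-alone values. Let $\sigma_t^{-i}$ be the score when $i$ is made passive and $b_i$ is set to zero. It does not depend on $t_i$, and (4) gives

$$\sigma_t=\lambda_iv_i(\cdot\,;t)+\sigma_t^{-i}.\tag{5}$$

A *regularizer* is a convex, lower semicontinuous function $C:\Delta(Y)\to\mathbb R\cup\{+\infty\}$ that is finite somewhere.

**Mechanism $\mathcal{POT}$.** Choose a lottery $M(t)$ maximizing $\langle p,\sigma_t\rangle-C(p)$, with ties broken as a function of $\sigma_t$. An agent with $\lambda_i=0$ pays nothing. Any other agent pays

$$q_i(t)=\frac1{\lambda_i}\Big(\max_p\big[\langle p,\sigma_t^{-i}\rangle-C(p)\big]-\big[\langle M(t),\sigma_t^{-i}\rangle-C(M(t))\big]\Big).$$

**Lemma 5.** *$\mathcal{POT}$ is truthful. If $\lambda\gg0$, it is truthful under arbitrary tie-breaking.*

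*Proof.* If $\lambda_i=0$, agent $i$ does not affect the score, by (5). Otherwise, a report that leads to $p$ gives her utility $(\langle p,\sigma_t\rangle-C(p))/\lambda_i$ minus a term independent of her report. Here $t$ is the true profile, so reporting truthfully maximizes this utility. ∎

*Proof of Theorem 2.* Assume (ii). Run $\mathcal{POT}$ with $C=0$, choosing the first decision of maximum score. This is deterministic and truthful. At the passive profile with every $b_i=\mathbf 1_y$, it selects $y$.

Now suppose (ii) fails. The linear span of $K$ must meet the open positive orthant. Otherwise, separating these two convex sets would give a nonzero $\lambda\ge0$ orthogonal to $K$.

So some finite combination $\sum_\ell a_\ell\kappa_\ell$, with $\kappa_\ell\in K$, is strictly positive. For large $R$, the vector $s=\sum_\ell\lfloor Ra_\ell\rfloor\kappa_\ell$ is also strictly positive, and it lies in $K$. By Lemma 3, $t\sim t+s\mathbf 1_y$ for every passive $t$ and every $y$. By Lemma 2, every truthful mechanism gives each $y$ a constant probability. Thus (i) fails.

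Finally, let the procedure be connected. At a $g$ witnessing the edge $ij$, condition (3) reads $\lambda_i\gamma_i(g)=\lambda_j\gamma_j(g)$, with both gains positive. Hence any $\lambda$ as in (ii) is strictly positive. Lemma 4 gives the equivalence of (ii) and (iii). ∎

We apply the theorem to two housing markets.

- Under *barter*, only houses change hands, and $\bot$ is a fixed preference ranking one's own house strictly first.
- With *side payments*, we allow $g_i(h)=-\infty$ for $h\ne h_i$, and $\bot$ takes this value at all such houses. Let $W_g(S)$ be the largest total gain from permuting the houses of $S$.

In the second market, a procedure is *core-selecting* if $\sum_{i\in S}\gamma_i(g)\ge W_g(S)$ for all $S$, with equality for $S=N$. Every selection of competitive equilibrium payoffs has this property.

**Corollary 1.** *Every truthful mechanism, even with lotteries and payments, is constant in each of the following cases.*

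*(a) The procedure is a possibly random barter rule that never moves an agent to a worse house. When only two agents are nonpassive and each strictly prefers the other's house to her own, it swaps them with positive probability. TTC is such a rule.*

*(b) The procedure is core-selecting and $n\ge3$.*

*Proof.* Let $\lambda\ge0$ satisfy (3). We show that $\lambda=0$.

(a) Let only $i$ and $j$ be nonpassive, with gains $\alpha,\beta>0$ from swapping. Dividing (3) by the swap probability gives $\lambda_i\alpha=\lambda_j\beta$. Two choices with different ratios $\alpha/\beta$ force $\lambda_i=\lambda_j=0$.

(b) Suppose $\lambda_i>0$, and take two other agents $j,l$. Set $g_i(h_j)=g_i(h_l)=1$ and $g_j(h_i)=g_l(h_i)=0$. Give every other move to a different house the value $-\infty$. Then

$$W_g(\{i,j\})=W_g(\{i,l\})=W_g(N)=1,$$

so $\gamma_i(g)=1$ and all other gains are zero. There are no gains without $i$, and therefore $c_{li}(g)=0$. Condition (3) forces $c_{il}(g)=0$. Thus $\gamma_i(g^{-l})=1$, and consequently $\gamma_j(g^{-l})=0$. Applying (3) to $i,j$ at $g^{-l}$ now gives $\lambda_i=0$, a contradiction. ∎

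The proof of (a) still applies if house preferences are strict and all differences between houses are bounded by an arbitrarily small constant.

### 4.3 All Truthful Mechanisms

Call a procedure *rich* if there is a connected graph on $N$ such that, for each edge $ij$, the value $w_g(\{i,j\})$ takes every positive real value as $g$ varies.

**Theorem 3.** *Let $\gamma$ be a rich $\omega$-Shapley procedure, and put $\lambda_i=1/\omega_i$. A rule $M$ is truthful with suitable payments if and only if there is a regularizer $C$ such that, at every profile,*

$$M(t)\in\arg\max_{p\in\Delta(Y)}\big[\langle p,\sigma_t\rangle-C(p)\big].$$

*Proof.* Sufficiency is Lemma 5. Let $M$ be truthful.

*Equal scores imply equivalent profiles.* For each edge $ij$ of the richness graph, the generators of $K$ include all positive multiples of $\omega_ie_i-\omega_je_j$. Since the graph is connected, $K=\lambda^\perp$.

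Suppose $\sigma_t=\sigma_{t'}$. Compensated changes make both profiles passive, and by (5) they preserve the score. At each $y$, the two resulting vectors of stand-alone values differ by an element of $\lambda^\perp$. Applying Lemma 3 at each decision gives $t\sim t'$.

*Monotonicity in the score.* For arbitrary $t,t'$, put $\varphi=\sigma_{t'}-\sigma_t$ and $s_i=\omega_i/n$. Then $t'-s\varphi$ has score $\sigma_t$, so it is equivalent to $t$. Lemma 1 gives

$$\langle M(t')-M(t),\ \sigma_{t'}-\sigma_t\rangle\ge0.\tag{6}$$

*The regularizer.* For $\sigma\in\mathbb R^Y$, let $t[\sigma]$ be the passive profile with $b_1=\omega_1\sigma$ and all other $b_i=0$. Its score is $\sigma$. Define

$$\Psi(\sigma)=\sup_{\sigma'}\big[\langle M(t[\sigma']),\sigma\rangle-\lambda_1q_1(t[\sigma'])\big].$$

By truthfulness for agent 1, the supremum is attained at $\sigma'=\sigma$. So $\Psi$ is finite, convex and continuous, and $M(t[\sigma])$ is a subgradient at $\sigma$.

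Take any profile $t$, and write $\sigma=\sigma_t$. For $\varphi\in\mathbb R^Y$ and $0<a<1$, the subgradient inequality and (6) give

$$\begin{aligned}\Psi(\sigma+\varphi)&\ge\Psi(\sigma+a\varphi)+(1-a)\langle M(t[\sigma+a\varphi]),\varphi\rangle\\&\ge\Psi(\sigma+a\varphi)+(1-a)\langle M(t),\varphi\rangle.\end{aligned}$$

Letting $a\to0$ shows that $M(t)$ is a subgradient at $\sigma_t$. Let $C$ be the convex conjugate of $\Psi$, restricted to $\Delta(Y)$. Then $\langle p,\sigma_t\rangle-C(p)\le\Psi(\sigma_t)$ for all $p$, with equality at every subgradient, and in particular at $M(t)$. ∎

### 4.4 Mechanisms without Payments

**Theorem 4.** *In the model of Section 4.1, a nonconstant truthful mechanism without payments exists if and only if $\gamma_i\equiv0$ for some agent $i$. This holds whether or not lotteries are allowed.*

*Proof.* If $\gamma_i\equiv0$, choose the first maximizer of $b_i$.

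Suppose every agent can gain, and let $M$ be truthful without payments. Fix $y$, put $\varphi=\mathbf 1_y$, and let $F$ be the probability of $y$. If an agent's valuation is $a\varphi$, call $a$ her *stake*. By (1), a change of her type cannot lower $F$ if her stake is positive after the change or negative before it. Call such a change *upward*.

Let $t^i$, for $0\le i\le n$, be the passive profile with $b_j=-\varphi$ for $j\le i$ and $b_j=\varphi$ for $j>i$. A passive agent's valuation does not depend on the others. So upward changes lead from any profile to $t^0$, and from $t^n$ to any profile. It suffices to get from $t^{i-1}$ to $t^i$ by upward changes.

Choose $g$ with $\gamma_i(g)>0$, and choose $R>\max_{j,S}\gamma_j(g^S)$. Make the following changes to the pairs $(b_j(y),\tau_j(y))$.

1. Each $j>i$ changes to $(1,g_j)$, and has a positive stake afterwards. Each $j<i$ changes to $(-R,g_j)$, and has a negative stake beforehand.
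2. Agent $i$ changes to $(-\gamma_i(g)/2,\ g_i)$. Her new stake is $\gamma_i(g)/2>0$.
3. Each $j\ne i$ returns to her type in $t^{i-1}$. For $j>i$ the new stake is positive. For $j<i$ the old stake is negative.
4. Agent $i$ is now alone, so her stake is $-\gamma_i(g)/2<0$. She changes to $(-1,\bot)$.

All these changes are upward, and they end at $t^i$. Hence $F$ is constant. ∎

### 4.5 Facility Location

In facility location, one parameter determines an agent's trading preferences at every site. The model of Section 4.1 therefore does not apply, but Lemma 2 does.

Let $O=[0,d]$, with houses at public positions $0=x_1\le\dots\le x_n=d$, and put $r_j(y)=|y-x_j|$. Fix any $\eta>0$. A type is a pair $(b_i,\theta_i)$, where $b_i$ is any continuous concave function and $|\theta_i|\le\eta$. Agent $i$ owns house $i$, and her utility from living in house $j$ is

$$b_i(y)+\theta_i\,r_j(y).$$

For $\eta=1$, the types $(d,-1)$ and $(0,1)$ are Zhang's "like" and "dislike". The types $(-|y-z|,0)$ are the classical single-peaked agents of [16]. Houses are traded by TTC, with ties broken as in Section 3.1.

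**Theorem 5.** *On this domain, every truthful mechanism, even with lotteries and payments, has the same expected facility location at all profiles. In particular, every deterministic or universally truthful mechanism is constant.*

*Proof.* The function $\varphi(y)=2y-d=r_1(y)-r_n(y)$ is affine, hence admissible. We first construct neutral moves without regard to concavity.

An agent with $\theta=0$ keeps her house. Suppose the only nonzero parameters are $\theta_i=\alpha>0$ and $\theta_j=-\beta<0$. These agents swap exactly when $r_j(y)>r_i(y)$. Their gains are $\alpha\psi_{ij}$ and $\beta\psi_{ij}$, where $\psi_{ij}=\max\{r_j-r_i,0\}$. Starting from any profile with all parameters zero, the following four moves are therefore neutral:

$$\begin{aligned}i&:\ (b_i,0)\to(b_i-\alpha r_i,\ \alpha),\\ j&:\ (b_j,0)\to(b_j+\beta r_j-\beta\psi_{ij},\ -\beta),\\ i&:\ (b_i-\alpha r_i,\ \alpha)\to(b_i+\alpha\psi_{ij},\ 0),\\ j&:\ (b_j+\beta r_j-\beta\psi_{ij},\ -\beta)\to(b_j-\beta\psi_{ij},\ 0).\end{aligned}$$

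Run this loop with $(\alpha,\beta)=(\eta,\eta)$, and then in reverse with $(\eta/2,\eta)$ or $(\eta,\eta/2)$. The net effect is to add $\frac\eta2\psi_{ij}$ to $b_i$ alone, or to subtract it from $b_j$ alone. Both operations are reversible.

Since $\psi_{ij}-\psi_{ji}=r_j-r_i$, we can add $\pm\frac\eta2(r_j-r_i)$ to $b_i$ alone. Since $\varphi=(r_1-r_i)-(r_n-r_i)$, a finite sequence of neutral moves adds $\frac\eta2\varphi$ to every $b_i$.

Along this sequence, the deviations from the initial functions form a finite family of continuous piecewise linear functions. The family does not depend on the initial functions. Let $Z$ be its set of breakpoints, and put

$$b^0(y)=-A\sum_{z\in Z}|y-z|.$$

For large $A$, adding any member of the family to $b^0$ leaves it concave. Let $t^0$ give everyone the type $(b^0,0)$. Started at $t^0$, the whole sequence stays in the domain, so $t^0\sim t^0+(\frac\eta2,\dots,\frac\eta2)\varphi$. By Lemma 2, the expectation of $\varphi$ is constant. ∎

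At $\eta=0$, the median of the leftmost peaks is truthful. Thus an arbitrarily weak motive to exchange eliminates every nonconstant deterministic mechanism.

### 4.6 A Simple $k$-Approximation Mechanism

Return to the housing market with side payments and $m$ decisions. Fix $2\le k\le n$. Let $W^k_g(S)$ be the largest total gain from disjoint trading cycles within $S$, each of length at most $k$. The case $k=n$ imposes no restriction. Call a procedure *feasible* if $\sum_i\gamma_i(g)\le W^k_g(N)$ for all $g$.

The benchmark at profile $t$ is $\max_y\mathrm{SW}_t(y)$, where

$$\mathrm{SW}_t(y)=\sum_ib_i(y)+W^k_{\tau(y)}(N).$$

The approximation ratio is the worst ratio of this benchmark to the achieved welfare $\sum_i\langle M(t),v_i(\cdot\,;t)\rangle$, over profiles with all $b_i\ge0$.

**Theorem 6.** *(a) If agents trade optimally and divide the gains by the Shapley value of $W^k_g$, then deterministic $\mathcal{POT}$ with unit weights and $C=0$ is a truthful $k$-approximation. The uniform lottery is an $m$-approximation.*

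*(b) Under every feasible procedure, every deterministic truthful mechanism has ratio at least $k$. Every randomized truthful mechanism has ratio at least*

$$\frac{km}{k+m-1}\ \ge\ \frac12\min\{k,m\}.$$

*Proof.* (a) The games $W_g^k$ are monotone, vanish on singletons, and satisfy $W^k_{g^S}(T)=W^k_g(S\cap T)$. Their Shapley values therefore define a Shapley procedure with $w_g=W^k_g$. Lemma 5 gives truthfulness.

Partition $N$ into the cycles of a uniformly random permutation, and call the parts *blocks*. A nonempty set $T$ lies in one block with probability $1/|T|$. Indeed, deleting the other elements from the cycle notation gives a uniform permutation of $T$, which is a single cycle with that probability. Lemma 4 now gives

$$\Phi(g)=\sum_{T\ne\emptyset}\frac{\delta_T}{|T|}=\mathbb E\sum_{\text{blocks }B}W^k_g(B).$$

Trades in different blocks can be combined, so $\Phi(g)\le W^k_g(N)$. Each cycle of an optimal trade has nonnegative gain and lies within a block with probability at least $1/k$. Hence $\Phi(g)\ge W_g^k(N)/k$.

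Since $b_i\ge0$, we obtain $\mathrm{SW}_t/k\le\sigma_t\le\mathrm{SW}_t$. The achieved welfare at $y$ is $\mathrm{SW}_t(y)$, so a decision of maximum score achieves at least $1/k$ of the benchmark. The uniform lottery selects a given optimal decision with probability $1/m$.

(b) Arrange agents $1,\dots,k$ in a cycle. Let $g$ give each of them gain $1/k$ from the next agent's house, and $-\infty$ from every other house except her own. The remaining agents are passive. The possible gain is 1 if all $k$ participate and 0 otherwise. By feasibility, some $i\le k$ has $\gamma_i(g)\le1/k$.

For small $\varepsilon>0$, consider the passive profile with $b_i\equiv1/k+\varepsilon$, with $b_j\equiv\varepsilon$ for the other $j\le k$, and with all remaining values zero. Let $y$ be a least likely decision at this profile, and let $p$ be its probability. Then $p\le1/m$, and $p=0$ for a deterministic mechanism.

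Change each pair $(b_j(y),\tau_j(y))$ with $j\le k$ to $(0,g_j)$, one agent at a time, with $i$ last. Each change strictly lowers the mover's valuation at $y$ and preserves it elsewhere. By (2), the probability of $y$ remains at most $p$.

At the final profile the benchmark is at least 1. The achieved welfare is at most 1 at $y$ and equals $1/k+k\varepsilon<1$ elsewhere. Its expectation is thus at most

$$p+(1-p)(1/k+k\varepsilon).$$

Substituting $p=0$ or $p\le1/m$ and letting $\varepsilon\to0$ proves both bounds. ∎

## 5 Conclusion

When values are unrestricted and the planner cannot relocate agents, the division of the gains from exchange decides whether a public decision can respond truthfully to preferences. Among connected procedures, only weighted Shapley values allow this, and even they require the mechanism to use payments. Under TTC, ignoring the reports, as Zhang's randomized mechanism does, is the only truthful option on this domain.

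Two questions remain open. One is to classify the procedures that admit nonconstant mechanisms when trading preferences are linked across decisions in an arbitrary way. The other is to determine how much of the welfare loss in Theorem 6 persists under Bayesian incentive compatibility.
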